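# Patterns of missing data that preserve the consistency of autoregressive order selection

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the sets of observation times for which the classical consistency theorem for information criteria holds for all autoregressions. The condition is arithmetic: for every modulus, pairs of nearby observed dates must realize every residue with positive frequency. It is necessary and sufficient for strong consistency over the whole range of penalty factors $\log\log n\ll C_n\ll n$. For Gaussian series it also preserves the Hannan–Quinn constant. For a stationary ergodic missing data mechanism, either the condition holds or no order estimator of any kind is consistent for all autoregressions. The proofs use an iterated logarithm bound on the likelihood ratio of linear state space models, which holds for every pattern and requires no identifiability. We assume that the series is centered with sub-Gaussian innovations, that its autocovariance belongs to the model, and that the pattern is independent of the series. The criteria use the observed data likelihood, a fixed maximal order, and compact parameter sets of stable models with positive spectral density.

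**KEYWORDS** Aliasing; Autoregression; Consistency; Information criteria; Missing data; Skolem–Mahler–Lech theorem.

**MATHEMATICS SUBJECT CLASSIFICATION** 62M10; 62F12

## 1. Introduction

Suppose that a stationary series is recorded only at the dates of a set $S$, and that an autoregressive order must be chosen from the records up to time $n$. The usual method charges a penalty $C_n$ for each parameter, with $C_n=\log n$ for *BIC* (Schwarz, 1978). For complete data, Hannan and Quinn (1979) located the threshold of strong consistency at $2\log\log n$, and Hannan (1980) treated ARMA models. For independent observations, Nishii (1988) proved strong consistency whenever

$$C_n/n\to0\quad\text{and}\quad C_n/\log\log n\to\infty. \tag{1}$$

Later work covers non-identifiable models with independent observations (Gassiat and van Handel, 2013) and regular hidden Markov models (Yonekura et al., 2021; Fuh and Pang, 2027).

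El Matouat, Djibril Moussa and Hamzaoui (2016) asked whether (1) remains sufficient when data are missing. Their requirement on the pattern, Assumption A6, is that the observed fraction $n_{obs}/n$ stay away from zero. Their theory concerns independent observations, but much of their numerical work concerns autoregressions.

For a time series the position of the gaps matters, since some lags may never be observed. The classical theory assumes that the frequencies of the lags converge, and needs enough of them to be positive (Parzen, 1963; Dunsmuir and Robinson, 1981). Identification has been studied for regular subsampling (Palm and Nijman, 1984; Mlikota, 2026) and for periodic multivariate schemes (Anderson et al., 2016; Reiter, 2026). We know of no earlier characterization of the patterns that allow consistent order selection.

This paper gives one. Let $N_n(h)$ be the number of $t$ such that both $t$ and $t+h$ belong to $S\cap[1,n]$. Consider criteria with a fixed maximal order and compact parameter sets, and autoregressions with sub-Gaussian innovations. We prove that (1) implies strong consistency for all such autoregressions if and only if, for all integers $m\ge1$ and $r$, there is $H$ such that

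$$\liminf_{n\to\infty}\ \frac1n\sum_{|h|\le H,\ h\equiv r\ (\mathrm{mod}\ m)}N_n(h)>0. \tag{2}$$

The set $S$ is arbitrary. The case $m=1$ of (2) is Assumption A6. No particular nonzero lag has to be observed, and the Fisher information may be singular. Nevertheless, for Gaussian series the Hannan–Quinn constant $2$ still suffices. For recurrent patterns, which may have density zero, we also decide when any consistent estimator of the order exists.

Our criteria penalize the observed data likelihood, which the Kalman filter computes (Jones, 1980). El Matouat et al. (2016) penalize the function $Q$ of the *EM* algorithm instead. The two differ by a conditional entropy that in general grows with the number of missing values. The proof of their Theorem 2 treats this term as bounded, and we do not use that theorem.

Section 2 bounds the likelihood ratio for every pattern. It combines blocking and chaining, in the manner of Gassiat and van Handel (2013), with a net that does not depend on the pattern. Section 3 proves the characterizations by means of the Skolem–Mahler–Lech theorem, which Jungers et al. (2018) used to study observability under data losses. Section 4 treats particular missing data mechanisms.

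## 2. The likelihood ratio with missing data

Let $(X_t)$ be a centered, second order stationary series in $\mathbb R^s$. An infinite deterministic set of its scalar entries is observed. We list these as $Z_1,Z_2,\ldots$ in order of time. Random patterns independent of $X$ are covered by conditioning.

The candidate autocovariances are $\Gamma_\theta(h)$, where $\theta$ lies in a compact set $\Theta\subset\mathbb R^p$. Let $\Sigma_\nu(\theta)$ be the covariance matrix of $Z^\nu=(Z_1,\ldots,Z_\nu)^T$ under $\theta$. Up to a constant, the Gaussian quasi log-likelihood is

$$l_\nu(\theta)=-\tfrac12\log\det\Sigma_\nu(\theta)-\tfrac12(Z^\nu)^T\Sigma_\nu(\theta)^{-1}Z^\nu .$$

### 2.1 Assumptions and preliminary bounds

Fix $B_0\ge1$ and $0<\rho<1$.

**Assumption A1.** The entries of $\Gamma_\theta(h)$ are polynomials in $\theta$ of degree at most $B_0(1+|h|)$.

**Assumption A2.** For $\theta\in\Theta$, these entries are bounded by $B_0\rho^{|h|}$ in absolute value, and $\sum_h\Gamma_\theta(h)e^{-ih\omega}\succeq B_0^{-1}I$ for all $\omega$.

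**Assumption A3.** The autocovariance of $X$ is $\Gamma_{\theta_0}$ for some $\theta_0\in\Theta$. The entries of $X$ lie in the closed linear span of independent variables $\varepsilon_j$ with mean $0$, variance $1$ and $E\exp(\varepsilon_j^2/B_0)\le2$.

Linear state space models, and hence vector ARMA models, have $\Gamma(h)=G_1F^{h-1}G_2$ for $h\ge1$. With $\theta=(\Gamma(0),F,G_1,G_2)$, they satisfy A1 and A2 on any compact set where $F$ is stable and the spectral density is positive definite.

The letters $b$ and $B$ denote positive constants that may change from line to line. In Section 2 they depend only on $B_0,\rho,p,s$, and not on the pattern. By A2, the eigenvalues of $\Sigma_\nu(\theta)$ lie in $[b,B]$. With $\|\cdot\|_F$ the Frobenius norm, set

$$d_\nu(\theta,\theta')=\|\Sigma_\nu(\theta)-\Sigma_\nu(\theta')\|_F,\qquad d_\nu(\theta)=d_\nu(\theta,\theta_0),$$

$$\lambda_\nu(\theta)=l_\nu(\theta)-l_\nu(\theta_0),\qquad KL_\nu(\theta)=-E\lambda_\nu(\theta).$$

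The distance $d_\nu$ is nondecreasing in $\nu$. The number $KL_\nu(\theta)$ is the Kullback–Leibler divergence between the two centered Gaussian laws.

Write $Z^\nu=M_\nu\varepsilon$, where $M_\nu:\ell^2\to\mathbb R^\nu$ satisfies $M_\nu M_\nu^T=\Sigma_\nu(\theta_0)$. For a symmetric operator $A$ of finite rank, put $W(A)=\varepsilon^TA\varepsilon-\operatorname{tr}A$. Then

$$\lambda_\nu(\theta)=W(A_\nu(\theta))-KL_\nu(\theta),\qquad A_\nu(\theta)=\tfrac12M_\nu^T\{\Sigma_\nu(\theta_0)^{-1}-\Sigma_\nu(\theta)^{-1}\}M_\nu. \tag{3}$$

**Lemma 1.** *Under A2 and A3:*

(a) $b\,d_\nu(\theta)^2\le KL_\nu(\theta)\le B\,d_\nu(\theta)^2$, *and* $|KL_\nu(\theta)-KL_\nu(\theta')|\le B\{d_\nu(\theta)+d_\nu(\theta')\}\,d_\nu(\theta,\theta')$;

(b) $\|A_\nu(\theta)\|_{op}\le B$, *and* $\|A_\nu(\theta)-A_\nu(\theta')\|_F\le B\,d_\nu(\theta,\theta')$;

(c) $\|A_\nu(\theta)-A_\mu(\theta)\|_F^2\le B\{KL_\nu(\theta)-KL_\mu(\theta)\}$ *for* $\mu\le\nu$.

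**Proof.** Write $\Sigma=\Sigma_\nu(\theta)$ and $\Sigma_0=\Sigma_\nu(\theta_0)$. We have $KL_\nu(\theta)=\frac12\sum_i(x_i-1-\log x_i)$, where the $x_i\in[b,B]$ are the eigenvalues of $\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2}$. This sum is comparable to $\sum_i(x_i-1)^2$, hence to $d_\nu(\theta)^2$. Its gradient in $\Sigma$ is $\frac12\Sigma^{-1}(\Sigma-\Sigma_0)\Sigma^{-1}$. Integrating along the segment from $\Sigma_\nu(\theta)$ to $\Sigma_\nu(\theta')$ completes (a). Part (b) follows from $\|M_\nu\|_{op}\le B$ and the identity $\Sigma^{-1}-\Sigma'^{-1}=\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}$.

Part (c) does not involve the law of $\varepsilon$, so we may take $\varepsilon$ Gaussian. Then $\exp(\lambda_\nu-\lambda_\mu)$ is a ratio of conditional densities and has mean one. Let the $y_i$ be the nonzero eigenvalues of $A=A_\nu(\theta)-A_\mu(\theta)$. By (3), $Ee^{W(A)}$ is finite, so all $y_i<1/2$, and

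$$KL_\nu(\theta)-KL_\mu(\theta)=\log Ee^{W(A)}=\sum_i\{-y_i-\tfrac12\log(1-2y_i)\}.$$

By (b), $y_i\ge-B$, so each term is at least $by_i^2$. □

### 2.2 Asymptotic results

The pattern can give very different weights to different lags. We therefore approximate all covariance differences in relative error. The resulting net serves every pattern, and its size is only a power of the logarithm of the sample size.

**Lemma 2.** *Assume A1 and A2, and let $T\ge3$ and $0<\eta\le1/2$. There is a subset of $\Theta$ with at most $(\eta^{-1}\log T)^B$ points in which every $\theta\in\Theta$ has a representative $\theta^*$ satisfying*

$$d_\nu(\theta,\theta^*)\le\eta\{1+d_\nu(\theta)\}\qquad\text{for all }\nu\le T.$$

**Proof.** Choose $H\le B\log(T/\eta)$ so that the entries of $\Gamma_\theta(h)-\Gamma_{\theta_0}(h)$ are at most $\eta/(2T)$ in absolute value for $|h|>H$. Consider the thresholds $\pm(1+\eta)^j\eta/(2T)$, $j\ge0$, stopping once they exceed $2B_0$ in absolute value. There are at most $B\eta^{-1}\log(T/\eta)$ of them.

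Subtract each threshold from each entry with $|h|\le H$. This gives at most $B\eta^{-1}\log^2(T/\eta)$ polynomials in $\theta$, of degree at most $B\log(T/\eta)$. A family of $m$ real polynomials of degree at most $k$ in $p$ variables takes at most $(Bkm)^p$ sign vectors in $\{-,0,+\}^m$ (Warren, 1968; Pollack and Roy, 1993). Keep one point of $\Theta$ for each sign vector attained on $\Theta$. Since $\log(T/\eta)\le\eta^{-1}\log T$, the number of points is as stated.

Let $\theta$ and $\theta^*$ have the same sign vector. Let $x$ and $x^*$ be corresponding entries of $\Gamma_\theta(h)-\Gamma_{\theta_0}(h)$ and $\Gamma_{\theta^*}(h)-\Gamma_{\theta_0}(h)$, for any $h$. Either both are at most $\eta/(2T)$ in absolute value, or both lie between two consecutive thresholds of one sign. In each case $|x-x^*|\le\eta|x|+\eta/T$. The triangle inequality for the Frobenius norm over the $\nu^2$ entries gives the result. □

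We use two published inequalities. The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that

$$P\{|W(A)|>B(\sqrt x\,\|A\|_F+x\|A\|_{op})\}\le2e^{-x},\qquad x>0.$$

It extends from finite to infinite sequences $\varepsilon$ by truncation. For increments with such tails, Theorem 3.5 of Dirksen (2015), with its chaining functionals bounded by entropy integrals, gives the following. Let $\mathcal D\ni0$ be a countable set of operators, with diameters $\Delta_F,\Delta_{op}$ and covering numbers $\mathcal N_F,\mathcal N_{op}$ in the two norms. For $x\ge1$, with probability at least $1-e^{-x}$,

$$\sup_{A\in\mathcal D}|W(A)|\le B\Big(\int_0^{\Delta_F}\!\sqrt{\log\mathcal N_F(u)}\,du+\int_0^{\Delta_{op}}\!\log\mathcal N_{op}(u)\,du+\sqrt x\,\Delta_F+x\Delta_{op}\Big). \tag{4}$$

By continuity in $\theta$, the suprema below reduce to countable ones.

**Lemma 3.** *Assume A1–A3. Let $T\ge16$, $R\ge1$ and $0<\delta\le R$. Put $\delta'=\min(\delta,1)$ and $L=\log\log T+\log(2R/\delta')$. With probability at least $1-(R\log T)^{-2}$,*

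$$|W(A_\nu(\theta))-W(A_\nu(\theta'))|\le B(\delta\sqrt L+\delta'L)$$

*for all $\nu\le T$ and all $\theta,\theta'$ such that $d_\nu(\theta)\le R$, $d_\nu(\theta')\le R$ and $d_\nu(\theta,\theta')\le\delta$.*

**Proof.** Let $\mathcal A=\{A_\nu(\theta):\nu\le T,\ d_\nu(\theta)\le R\}$ and $0<u\le1$. Apply Lemma 2 with $\eta=u/(2R)$. By Lemma 1, each element of $\mathcal A$ is within Frobenius distance $Bu$ of some $A_\nu(\theta^*)$, with $\theta^*$ in the net and $KL_\nu(\theta^*)\le BR^2$.

For each $\theta^*$, group these indices $\nu$ by the integer part of $KL_\nu(\theta^*)/u^2$. There are at most $BR^2/u^2$ groups. By Lemma 1(c), the operators of one group are within $Bu$ of each other. Hence $\mathcal A$ is covered by $(2Ru^{-1}\log T)^B$ sets of diameter $Bu$.

Let $\mathcal D\subset\mathcal A-\mathcal A$ be the set of differences in the statement. Rescaling $u$, we obtain

$$\log\mathcal N_{op}(u)\le\log\mathcal N_F(u)\le B\{L+\log^+(\delta'/u)\},\qquad u>0.$$

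Lemma 1(b) gives $\Delta_F\le B\delta$ and $\Delta_{op}\le B\delta'$. Apply (4) with $x=2L$. □

**Theorem 1.** *Under Assumptions A1–A3, for every pattern, almost surely for all large $\nu$ and all $\theta\in\Theta$,*

$$-B\,d_\nu(\theta)^2-B\log\log\nu\ \le\ \lambda_\nu(\theta)\ \le\ -b\,d_\nu(\theta)^2+B\log\log\nu .$$

**Proof.** Apply Lemma 3 with $\theta'=\theta_0$, $T=2^j$ and $R=\delta=2^i$. The failure probabilities are summable over $j\ge4$ and $i\ge0$. So almost surely the bound holds for all large $j$ and all $i$.

Given $\nu$ and $\theta$, take $T/2<\nu\le T$ and the least $R=2^i\ge d_\nu(\theta)$, so that $R\le1+2d_\nu(\theta)$. Here $L=\log\log T+\log2R$. For any $\eta>0$ there is therefore a constant $B_\eta$ with

$$|W(A_\nu(\theta))|\le B(R\sqrt L+L)\le\eta R^2+B_\eta\log\log T .$$

For $\eta$ small, Lemma 1(a) bounds the right side by $\frac12KL_\nu(\theta)+B\log\log\nu$. The theorem follows from (3) and Lemma 1(a). □

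## 3. Order selection from incomplete data

### 3.1 Information criteria under an arbitrary pattern

Let $\Theta_0\subset\cdots\subset\Theta_K=\Theta$ be nonempty compact sets. Let $q$ be the least index whose model contains the true autocovariance, and take $\theta_0\in\Theta_q$. With $n_{obs}$ the number of values observed up to time $n$, let $\hat k_n$ be any minimizer of

$$IC(k)=-2\max_{\theta\in\Theta_k}l_{n_{obs}}(\theta)+kC_n,\qquad 0\le k\le K.$$

Define

$$J_n=\min_{\theta\in\Theta_{q-1}}d_{n_{obs}}(\theta)^2,$$

with $J_n=\infty$ if $q=0$. This number takes the place of $n$ in the first condition of (1). From now on, constants may also depend on $K$.

**Theorem 2.** *Assume A1–A3 and $C_n/\log\log n_{obs}\to\infty$. Almost surely, for all large $n$:*

(a) $\hat k_n\le q$;

(b) $\hat k_n=q$ *if* $J_n\ge BC_n$;

(c) $\hat k_n<q$ *if* $J_n\le bC_n$.

**Proof.** Put $\Lambda_k=\max_{\Theta_k}\lambda_{n_{obs}}$. Then

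$$IC(k)-IC(q)=2(\Lambda_q-\Lambda_k)+(k-q)C_n. \tag{5}$$

For $k\ge q$, Theorem 1 gives $0\le\Lambda_k=o(C_n)$, which proves (a). For $k<q$ it gives $\Lambda_k\le-bJ_n+o(C_n)$. So (5) is at least $2bJ_n-(K+o(1))C_n$, which proves (b). Finally $\Lambda_{q-1}\ge-BJ_n-o(C_n)$. So for $k=q-1$, (5) is at most $2BJ_n-(1-o(1))C_n$, which proves (c). □

With these penalties, no pattern can cause overfitting. It remains to understand $J_n$.

### 3.2 Consistency conditions for autoregressions

Now let $s=1$, and let $S\subset\{1,2,\ldots\}$ be the infinite set of observed dates. An *autoregression of order $q$* is a causal stationary solution of

$$X_t=\phi_1X_{t-1}+\cdots+\phi_qX_{t-q}+\sigma\varepsilon_t,$$

where $\sigma>0$, $\phi_q\neq0$ if $q\ge1$, and the $\varepsilon_t$ are i.i.d., standardized and sub-Gaussian. Its *roots* are the zeros of $z^q-\phi_1z^{q-1}-\cdots-\phi_q$.

We parametrize the autocovariance $\gamma_\theta$ injectively by the variance and the partial autocorrelations, $\theta=(\gamma(0),\kappa_1,\ldots,\kappa_K)$ (Barndorff-Nielsen and Schou, 1973). For $0<\tau<1$, set

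$$\Theta=[\tau,1/\tau]\times[-1+\tau,1-\tau]^K,\qquad\Theta_k=\{\theta\in\Theta:\kappa_j=0\text{ for }j>k\}. \tag{6}$$

The Durbin–Levinson recursion expresses the $\phi_j$ and $\gamma(0),\ldots,\gamma(K)$ as polynomials in $\theta$. The recursion $\gamma(h)=\sum_j\phi_j\gamma(h-j)$ then gives A1. Assumption A2 follows from compactness, which keeps the roots away from the unit circle. Moreover,

$$d_{n_{obs}}(\theta,\theta')^2=\sum_{h\in\mathbb Z}N_n(h)\{\gamma_\theta(h)-\gamma_{\theta'}(h)\}^2, \tag{7}$$

where $N_n(-h)=N_n(h)\le N_n(0)=n_{obs}$.

We call the criterion *strongly consistent* for $X$ if $\hat k_n\to q$ almost surely, for every $K$ and $\tau$ such that (6) contains the true parameter. In what follows, constants may depend on $S$ and $X$.

**Assumption A4.** For all integers $m\ge1$ and $r$, there is $H\ge0$ such that (2) holds.

**Theorem 3.** *For an arbitrary infinite set $S$, the following are equivalent.*

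(i) *Assumption A4 holds.*

(ii) *For every autoregression, every criterion satisfying (1) is strongly consistent.*

(iii) *For every Gaussian autoregression, every criterion with $C_n/n\to0$ and $\liminf C_n/\log\log n>2$ is strongly consistent.*

We prepare the proof with five lemmas. The first two concern the lags at which two autoregressions can agree.

An *exponential polynomial* is a function $u(h)=\sum_jP_j(h)z_j^h$, with finitely many distinct nonzero complex $z_j$ and nonzero polynomials $P_j$. This representation is determined by the values of $u$ at all large integers. We call $\sum_j(1+\deg P_j)$ its length. The Skolem–Mahler–Lech theorem (Lech, 1953) states that the zeros of $u$ in $\mathbb N$ form the union of a finite set and finitely many infinite arithmetic progressions.

**Lemma 4.** *Let $\gamma$ and $\gamma'$ be autocovariances of autoregressions of orders $q$ and $q'$.*

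(a) *If they agree at $0$, and at infinitely many positive lags in every residue class of every modulus, then $\gamma=\gamma'$.*

(b) *Suppose that no ratio of two distinct roots of the first process is a root of unity. If $\gamma$ and $\gamma'$ agree at infinitely many positive lags, then $q'\ge q$.*

**Proof.** Put $\phi(z)=1-\sum_j\phi_jz^j$. For $h\ge1$, $\gamma(h)$ is the sum of the residues of $\sigma^2z^{h-1}/\{\phi(z)\phi(1/z)\}$ in the unit disc. The poles are the roots, and their orders are the multiplicities. So on $h\ge1$, $\gamma$ is an exponential polynomial of length exactly $q$.

Apply the Skolem–Mahler–Lech theorem to $u=\gamma-\gamma'$. There is $m$ such that, in any class modulo $m$ containing infinitely many zeros, all large members are zeros. For such a class $r$, the exponential polynomial $i\mapsto u(r+mi)$ vanishes identically, so $u(h)=0$ at every $h\ge1$ of the class. In (a), this applies to all classes.

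In (b), it applies to at least one class $r$. The $m$th powers of the distinct roots of the first process are distinct, so $i\mapsto\gamma(r+mi)$ has length $q$. It equals $i\mapsto\gamma'(r+mi)$, whose length is at most $q'$. □

**Lemma 5.** *Let $1\le r<m$. There are Gaussian autoregressions of orders $mr$ and $(m-1)r$ whose autocovariances agree at every lag $h\not\equiv\pm r\pmod m$.*

**Proof.** Take the spectral densities

$$f(\omega)=|1-2^{-m}e^{imr\omega}|^{-2},\qquad f'(\omega)=\tfrac45|1-\tfrac12e^{ir\omega}|^2f(\omega)=\tfrac45\Big|\sum_{j=0}^{m-1}2^{-j}e^{ijr\omega}\Big|^{-2}.$$

The polynomials $1-2^{-m}z^{mr}$ and $\sum_{j<m}2^{-j}z^{jr}$ have all their zeros on $|z|=2^{1/r}$, so they define autoregressions of the stated orders. The first autocovariance $\gamma$ vanishes off $m\mathbb Z$, and the second is

$$\gamma'(h)=\gamma(h)-\tfrac25\{\gamma(h-r)+\gamma(h+r)\}.\qquad\square$$

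Let $\mathcal L$ be the set of limit points of the sequence $a_n=(N_n(h)/n)_{h\in\mathbb Z}$ in the compact space $[0,1]^{\mathbb Z}$. The next lemma is a form of Poincaré's recurrence argument.

**Lemma 6.** *If $a\in\mathcal L$ and $a(h)>0$, then for every $m\ge1$ we have $a(h+mj)>0$ for infinitely many $j\ge1$.*

**Proof.** Otherwise there is a multiple $M$ of $m$ with $a(h+Mj)=0$ for all $j\ge1$. Work along a subsequence on which $a_n\to a$, and let $E_n=\{t:\ t,t+h\in S\cap[1,n]\}$. Fix an integer $I$. The sets $E_n+Mi$, $1\le i\le I$, each have $a(h)n+o(n)$ elements, and they lie in an interval of length $n+O(1)$. For $i<i'$, the two sets share at most $N_n(h+M(i'-i))=o(n)$ elements. Hence $Ia(h)\le1$ for every $I$, which is impossible. □

**Lemma 7.** *Under A4, there are $b,\beta>0$ such that $d_{n_{obs}}(\theta)^2\ge b\,n\,|\theta-\theta_0|^\beta$ for all large $n$ and all $\theta\in\Theta$.*

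**Proof.** Let $a\in\mathcal L$. By A4, its support meets every residue class of every modulus, and it contains $0$ because $a(0)\ge a(h)$. By Lemmas 6 and 4(a), the polynomials $\gamma_\theta(h)-\gamma_{\theta_0}(h)$ with $a(h)>0$ have $\theta_0$ as their only common zero in $\Theta$. By Hilbert's basis theorem, a finite set $F_a$ of these lags has the same property.

We apply the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7): if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^\beta\le B|f|$ for some $\beta$ and $B$. It gives

$$\sum_{h\in F_a}\{\gamma_\theta(h)-\gamma_{\theta_0}(h)\}^2\ge b_a|\theta-\theta_0|^{\beta_a},\qquad\theta\in\Theta .$$

The open sets $\{a':a'(h)>a(h)/2\text{ for all }h\in F_a\}$ cover the compact set $\mathcal L$. Take a finite subcover. Its union contains $a_n$ for all large $n$. Since $\Theta$ is bounded, (7) gives the claim with $\beta$ the largest of the corresponding exponents. □

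The exponent $\beta$ may exceed $2$, so the usual quadratic expansion of the likelihood is not available. The sharp iterated logarithm bound holds nonetheless.

**Lemma 8.** *Under A4, for a Gaussian autoregression,*

$$\limsup_{\nu\to\infty}\ \frac{\max_\Theta\lambda_\nu}{\log\log\nu}\le1\quad\text{a.s.}$$

**Proof.** Throughout, $\nu$ is large. Let $T$ be the power of two with $T/2<\nu\le T$, let $R=\log\log T$, and let $U_\nu=\{\theta:d_\nu(\theta)\le R\}$. Since $\max_\Theta\lambda_\nu\ge0$, Theorem 1 shows that almost surely the maximizers lie in $U_\nu$ for all large $\nu$.

*Step 1: reduction to a fixed linear space.* Let $t_\nu\ge\nu$ be the $\nu$th element of $S$. For $u\in\ell^2(\mathbb Z)$, put

$$\|u\|_\nu^2=\sum_hN_{t_\nu}(h)u(h)^2\le\nu\|u\|^2 .$$

Then $d_\nu(\theta,\theta')=\|\gamma_\theta-\gamma_{\theta'}\|_\nu$. By Lemma 7, $|\theta-\theta_0|\le T^{-1/(2\beta)}$ on $U_\nu$.

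The spectral density is smooth in $(\theta,\omega)$, so $\theta\mapsto\gamma_\theta-\gamma_{\theta_0}$ is a smooth map into $\ell^2(\mathbb Z)$. Let $v(\theta)$ be its Taylor polynomial of degree $\lceil2\beta\rceil$ at $\theta_0$. It takes values in a fixed subspace $V$ of finite dimension $D$, and

$$\|\gamma_\theta-\gamma_{\theta_0}-v(\theta)\|\le1/T,\qquad\theta\in U_\nu. \tag{8}$$

*Step 2: blocks.* The quadratic forms $g_\nu(v)=\|v\|^2+\|v\|_\nu^2$ on $V$ are nondecreasing in $\nu$. In an orthonormal basis, $1\le\det g_\nu\le(1+\nu)^D$. Divide the integers into maximal intervals on which both $T$ and $\lfloor\log_2\det g_\nu\rfloor$ are constant. There are $O(\log T)$ such blocks up to $T$.

If $\mu$ is the first element of the block of $\nu$, then $g_\nu\le2g_\mu$. Indeed, the eigenvalues of $g_\nu$ relative to $g_\mu$ are at least $1$, and their product is at most $2$. Also $U_\nu\subset U_\mu$.

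*Step 3: a small net for each block.* By (8), $v(U_\mu)$ lies in the ball of radius $2R$ for the norm $g_\mu^{1/2}$. Choose a maximal subset of $U_\mu$ whose images under $v$ are $1/(4R)$-separated in this norm. A comparison of volumes shows that it has at most $(1+16R^2)^D$ points. For $\nu$ in the block and $\theta\in U_\nu$, one of these points $\theta^*$ satisfies

$$d_\nu(\theta,\theta^*)\le\frac{\sqrt2}{4R}+\frac2{\sqrt T}\le\frac1R .$$

Apply Lemma 3 with radius $2R$ and $\delta=1/R$, for which $L=O(R)$. The failure probabilities are summable over the powers of two $T$. Together with (3) and Lemma 1(a), this shows that almost surely, for all large $\nu$,

$$|\lambda_\nu(\theta)-\lambda_\nu(\theta^*)|\le B\qquad\text{for all }\theta\in U_\nu. \tag{9}$$

*Step 4: the martingale bound.* List the points of all these nets, block after block, as a deterministic sequence $\theta_1,\theta_2,\ldots$ The points used up to $T$ have indices $j\le(\log T)^{1+o(1)}$. For a Gaussian series, $e^{\lambda_\nu(\theta_j)}$ is a nonnegative martingale in $\nu$ with mean one. Its supremum is almost surely finite, and Ville's maximal inequality gives, for $\eta>0$,

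$$P\{\sup_\nu\lambda_\nu(\theta_j)>(1+\eta)\log j\}\le j^{-1-\eta}.$$

By the Borel–Cantelli lemma and (9), almost surely

$$\max_\Theta\lambda_\nu\le(1+\eta)(1+o(1))\log\log T+O(1).$$

Let $\eta$ decrease to $0$ along a sequence. □

**Proof of Theorem 3.**

*First case: A4 holds.* If $q\ge1$, then $\theta_0$ is at a positive distance from $\Theta_{q-1}$, so Lemma 7 gives $J_n\ge bn$ for large $n$. Theorem 2 then gives (ii).

For (iii), use (5) and $\Lambda_q\ge0$. If $k>q$, Lemma 8 shows that (5) is at least $C_n-(2+o(1))\log\log n$. If $k<q$, Theorem 1 shows that it is at least $bn-B\log\log n-KC_n$. Both bounds are eventually positive.

*Second case: A4 fails for some $m$ and $r$.* If $r\equiv0\pmod m$, the choice $H=0$ gives $\liminf n_{obs}/n=0$, and then A4 also fails for $(m,r)=(2,1)$. We may therefore assume $1\le r<m$.

Let $\theta_0$ and $\theta'$ be the parameters of the two processes of Lemma 5, with $\theta_0$ of order $mr$. Take $K=mr$ and $\tau$ small enough that $\Theta$ contains both. By (7) and the symmetry of $N_n$, for every $H$,

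$$\frac{J_n}n\le\frac Bn\sum_{|h|\le H,\ h\equiv r\ (\mathrm{mod}\ m)}N_n(h)+\sum_{|h|>H}\{\gamma_{\theta'}(h)-\gamma_{\theta_0}(h)\}^2 .$$

The first term has lower limit zero, and the second tends to zero as $H\to\infty$. Hence $J_n/n\to0$ along a subsequence.

Put $C_n=\max(\sqrt n,\sqrt{nJ_n})$ on this subsequence and $C_n=\sqrt n$ elsewhere. This penalty meets the requirements of both (ii) and (iii). But $J_n/C_n\to0$ along the subsequence, so by Theorem 2(c), $\hat k_n<q$ infinitely often, almost surely. Thus (ii) and (iii) both fail. □

### 3.3 Existence of a consistent estimator

When A4 fails, a particular penalty or another method may still succeed. Call $S$ *recurrent* if, for every finite $F\subset S$, there is $j\ge1$ with $F+j\subset S$. Periodic patterns are recurrent. So is almost every realization of a renewal process with finite gaps, even when the mean gap is infinite and $n_{obs}/n\to0$. Write $S-S$ for the set of differences of elements of $S$.

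**Theorem 4.** *Let $S$ be recurrent.*

(a) *If $S-S$ meets every residue class of every modulus, there is an estimator based on $(X_t)_{t\in S,\,t\le n}$ that converges almost surely to the order, for every autoregression. It uses no bound on the order or on the parameters.*

(b) *Otherwise, two Gaussian autoregressions of different orders give the same law to $(X_t)_{t\in S}$.*

**Proof.** If $S-S$ misses a class $r$ modulo $m$, then $r\not\equiv0$, and $S-S$ also misses the class $-r$. Lemma 5 proves (b).

For (a), let $F\subset S$ be finite. Choose $j_1$ with $F+j_1\subset S$, apply recurrence to $F\cup(F+j_1)$ to obtain $j_2$, and continue. Every translate of $F$ by a finite sum of terms $j_i$ with distinct indices lies in $S$. Among any $M$ integers, some nonempty subfamily has a sum divisible by $M$. So for each $m$ there are arbitrarily large multiples $j$ of $m$ with $F+j\subset S$.

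Taking $F=\{t,t+h\}$ shows that every $h\in S-S$ is realized by infinitely many pairs, and that $h+j\in S-S$ for all these $j$. Let $h_1,h_2,\ldots$ be the nonnegative elements of $S-S$. They include $0$ and meet every residue class infinitely often. By Lemma 4(a), the autocovariance of an autoregression is determined by its values at these lags.

At stage $j$, for $i\le j$, let $\hat\gamma_j(h_i)$ be the average of $X_tX_{t+h_i}$ over the first $j^5$ dates $t$ with $t,t+h_i\in S$. This is a quadratic form in $\varepsilon$ whose squared Frobenius norm is at most $Bj^{-5}$, so its variance is at most $Bj^{-5}$, uniformly in $i$. Let $E_j$ be the set of autoregressive autocovariances within $1/j$ of $\hat\gamma_j$ at $h_1,\ldots,h_j$. By Chebyshev's inequality, the true autocovariance $\gamma_0$ lies outside $E_j$ with probability at most $Bj^{-2}$. So almost surely $\gamma_0\in E_j$ for all large $j$.

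For $K\ge2$, let $\mathcal K_K$ be the family (6) with $\tau=1/K$. Take the least $K\le j$ such that $\mathcal K_K$ meets $E_j$, and output the least order in this intersection. Output $0$ if there is no such $K$. At time $n$, use the last stage whose data are available.

A compact subfamily of some $\mathcal K_K$ that does not contain $\gamma_0$ is eventually disjoint from $E_j$. Otherwise a limit point in that subfamily would agree with $\gamma_0$ at all the $h_i$. Let $K_0$ be the least $K$ with $\gamma_0\in\mathcal K_K$. Apply this remark to the families $\mathcal K_K$ with $K<K_0$, and to the members of $\mathcal K_{K_0}$ of order less than $q$. The output is eventually $q$. □

## 4. Applications to missing data mechanisms

### 4.1 Stationary mechanisms

Let $(\xi_t)$ be a stationary ergodic sequence of zeros and ones, independent of $X$, and let $S=\{t\ge1:\xi_t=1\}$. Put $a(h)=P(\xi_0=\xi_h=1)$, and assume $a(0)>0$.

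**Corollary 1.** *If the support of $a$ meets every residue class of every modulus, then (ii) and (iii) of Theorem 3 hold. This is the case whenever all powers of the shift are ergodic, and in particular for mixing mechanisms. If the support misses a residue class, no estimator of the order is consistent, even in probability, for all Gaussian autoregressions.*

**Proof.** By the ergodic theorem, $N_n(h)/n\to a(h)$ almost surely, so A4 holds almost surely in the first case. If the $m$th power of the shift is ergodic, the Cesàro means of $j\mapsto a(r+mj)$ converge to $a(0)^2>0$, so the support meets the class $r$. Finally, $S-S$ is almost surely contained in the support of $a$. If this support misses a class, the two processes of Lemma 5 give the same law to the data. □

For example, let the gaps between observations be independent and equal to $1000$ or $1001$ with equal probabilities. No lag from $1$ to $999$ is ever observed. Yet *BIC* is strongly consistent for every autoregression.

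### 4.2 Periodic patterns

Suppose that $t$ is observed when $t\bmod m$ lies in a nonempty set $E$. If $E-E=\mathbb Z/m\mathbb Z$, every lag has positive frequency and A4 holds. Otherwise Theorem 4(b) applies. So for periodic patterns, the classical requirement that every lag be observed is necessary, even within the class of autoregressions.

Alternating $u$ observed and $w$ missing values allows consistent selection for all autoregressions exactly when $u>w$. A daily series recorded on Monday, Tuesday and Thursday allows it. One recorded on Monday, Tuesday and Wednesday does not, although the observed fraction is the same.

### 4.3 A positive observed fraction

Assumption A6 of El Matouat et al. (2016) does suffice outside an explicit exceptional set of processes.

**Corollary 2.** *Suppose that $\liminf n_{obs}/n>0$, and that no ratio of two distinct roots of the autoregression is a root of unity. Then every criterion satisfying (1) is strongly consistent.*

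**Proof.** By Theorem 2, it suffices to show that $\liminf J_n/n>0$. If this fails, (7) and compactness give $a\in\mathcal L$ and $\theta\in\Theta_{q-1}$ such that $\gamma_\theta=\gamma_{\theta_0}$ on the support of $a$. Since $a(0)>0$, Lemma 6 shows that this support contains infinitely many positive lags. This contradicts Lemma 4(b). □

The process $X_t=1.4X_{t-1}-0.49X_{t-2}+\varepsilon_t$ of their simulations has the double root $0.7$, so it is covered.

### 4.4 A vanishing observed fraction

**Corollary 3.** *Let each date $t$ be observed with probability $t^{-\alpha}$, where $0<\alpha\le1$, independently of the other dates and of $X$. An order estimator that is consistent for all autoregressions exists if and only if $\alpha\le1/2$. If $\alpha<1/2$, BIC is strongly consistent for every autoregression.*

**Proof.** Fix $h\ge0$. The events $\{t,t+h\in S\}$ are independent as $t$ runs over the multiples of $h+1$. By the strong law for independent events, almost surely $N_n(h)\to\infty$ if $\alpha\le1/2$, and eventually $N_n(h)\ge b_hn^{1-2\alpha}$ if $\alpha<1/2$.

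For $\alpha\le1/2$, the estimator in the proof of Theorem 4 therefore applies with $h_i=i-1$. The values $\gamma(0),\ldots,\gamma(q)$ determine $\kappa_q$, so compactness gives $J_n\ge b\min_{0\le h\le q}N_n(h)$. For $\alpha<1/2$, Theorem 2 then proves the claim about *BIC*.

For $\alpha>1/2$, compare the Gaussian series with autocovariances $\mathbf 1_{\{h=0\}}$ and $2^{-|h|}$. They agree at lag $0$, and $EN_n(h)\le\sum_tt^{-2\alpha}<\infty$ for $h\ne0$. By (7) and Lemma 1(a), the Kullback–Leibler divergence between the two laws of the data, pattern included, is bounded in $n$. No sequence of tests can then have both error probabilities tending to zero. □

The threshold corresponds to about $\sqrt n$ observed values.

## 5. Conclusion

For autoregressions, a positive observed fraction is the first of a family of congruence conditions. Together these are necessary and sufficient for strong consistency over Nishii's range of penalties and, for Gaussian series, over the Hannan–Quinn range. For stationary ergodic mechanisms and for recurrent patterns, a missing residue class is the only obstacle to consistent order estimation by any method. For the state space models of Section 2, no pattern causes overfitting when $C_n/\log\log n_{obs}\to\infty$.

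The results on information criteria assume a fixed maximal order, compact parameter sets and a correctly specified autocovariance. For a non-recurrent pattern that violates A4, Theorem 2 still describes these criteria through $J_n$, but we have not characterized when some consistent estimator exists.
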